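# A Short Proof of the Suboptimality Bounds for Offline RL with Options

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu and Leung bound the suboptimality of pessimistic value iteration with options (PEVIO) for two kinds of offline data: option transitions and primitive transitions. We give a short, self-contained proof of both bounds in their setting of a finite episodic MDP, deterministic rewards in $[0,1]$, known options and independent episodes. For option transitions, the proof rests on a telescoping sum and one application of Hoeffding's inequality. For primitive transitions, we treat the whole run of an option as one random path and bound its Kullback–Leibler divergence from the true path. With the penalty that this suggests, the known bound loses its lower-order term and improves by a factor $\sqrt{SA}$. It improves by a further $\sqrt H$ if the primitive data are not split.

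## KEYWORDS

options; offline reinforcement learning; pessimism; sample complexity

## 1 INTRODUCTION

An agent that plans over a long horizon can make fewer decisions by choosing among *options*, which are policies that keep control until a termination rule fires [3]. The statistical benefit of options was first studied for agents that explore online [4, 5]. When only logged data are available, the standard approach is pessimism, which lowers each estimated value by a penalty reflecting its uncertainty [6–9].

Hu and Leung [1, 2] combine the two ideas in PEVIO. They consider a dataset $\mathcal D_1$ of option transitions and a dataset $\mathcal D_2$ of primitive transitions, each with $K$ episodes. In the notation defined below, the main results of [1] are

$$\mathrm{SubOpt}_{\mathcal D_1}\le\tilde O\left(\sqrt{\frac{C_1H^3Z\overline Z}{K}}\right),\tag{1}$$

$$\mathrm{SubOpt}_{\mathcal D_2}\le\tilde O\left(\sqrt{\frac{C_2H^4S^2AZ\overline Z}{K}}+\frac{H^5S^5AOC_2}{K}\right).\tag{2}$$

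The only earlier analysis we know is in the full version [2], which we describe from memory and have not compared with ours line by line. It extends the value-difference lemma and suboptimality decomposition of [6] to options. For $\mathcal D_2$, it then propagates one-step errors through the estimated multi-step transitions and rewards of each option, and controls the higher-order terms separately. In other related work, Jonsson et al. [10] accumulate one-step $\ell_1$ errors along subproblem policies in an online setting, and Deng and Hanna [11] evaluate hierarchical policies from primitive data.

In this paper, we prove (1) and (2) with two simplifications.

- **The unit of analysis is one complete run of an option.** The value decomposition is then a sum that telescopes along each episode. Rewards, durations and landing states need no separate estimates.
- **For $\mathcal D_2$, errors are measured by the divergence between laws of runs.** The option's policy and termination rule cancel in the likelihood ratio, so the divergence is exactly a sum of one-step divergences. No higher-order terms arise. The estimate also holds for all value functions at once, so it needs no independence between values and transitions.

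The scheme of pessimism, data splitting, visit counts and Cauchy–Schwarz comes from [2, 6–8], and our proof of (1) is a condensed form of it. The telescoping sum is the device behind the performance difference lemma [12]. Comparing models through their trajectory laws is standard [13, Lemma 6.3], as is the method of types [14, Chapter 11]. Our main contribution is to apply these last two tools to option runs.

The extended abstract [1] does not specify the penalties, so we give them explicitly. We do not claim that our penalty for $\mathcal D_2$ is the one in [2]; Corollary 3 proves (2) for a whole range of larger penalties as well. The lower bound mentioned in the abstract of [1] is not treated here.

## 2 PRELIMINARIES

The MDP has $S$ states, $A$ actions, horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. There are $O$ known options. Option $o$ has a policy $\pi^o_h(a|s)$ and termination probabilities $\beta^o_h(s)$. We call $x=(h,s)$ a *position*. The state at step $H+1$ affects no reward, so we replace it by a single dummy state. We write $x_{\rm end}$ for that position and set $\beta^o_{H+1}=1$.

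A *run* of $o$ from $x=(h,s)$ follows $\pi^o$. On arriving at $s_m$ at a step $m>h$, it terminates with probability $\beta^o_m(s_m)$. Its *outcome* $(u,y)$ consists of the total reward $u$ and the position $y$ at which it terminates. For a function $f$ of the position, define the backup

$$\mathcal Bf(x,o)=\mathbb E[u+f(y)].$$

Call $f$ *admissible* if $0\le f(h,s)\le H-h+1$ everywhere, so that in particular $f(x_{\rm end})=0$. For admissible $f$, every run from step $h$ satisfies $0\le u+f(y)\le H-h+1$.

A hierarchical policy $\mu$ selects an option at the initial position $x_1=(1,s_1)$ and again whenever a run terminates before step $H+1$. Let $V^\mu$ be its expected total reward, and let $\theta^\mu(x,o)$ be the probability that it starts a run of $o$ at $x$. Fix a deterministic optimal hierarchical policy $\mu^*$, write $\theta^*=\theta^{\mu^*}$, and set

$$\mathrm{SubOpt}=V^{\mu^*}-V^{\widehat\mu},\qquad Z=\sum_{x,o}\theta^*(x,o),\qquad \overline Z=\bigl|\{(x,o):\theta^*(x,o)>0\}\bigr|\le HS,$$

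where $\widehat\mu$ is the learned policy.

The data are $K$ independent episodes of a behavior policy $\rho$. A *cell* $z$ is a triple $(h,s,o)$ for $\mathcal D_1$ and a triple $(h,s,a)$ for $\mathcal D_2$. An episode *contains* $z$ if it starts that option, or takes that action, at $(h,s)$. Let $d(z)$ be the probability of this event, and let $M$ be the number of cells. For a failure probability $\delta\in(0,1)$, put

$$L=\log\frac{2M(K+1)}{\delta}>1.$$

We use two classical inequalities.

- **Hoeffding [15].** The mean of $N$ i.i.d. variables in $[0,H]$ differs from its expectation by more than $Ht$ with probability at most $2e^{-2Nt^2}$.
- **Pinsker [14, Lemma 11.6.1].** If $p,q$ are distributions on a finite set and $g$ takes values in $[0,H]$, then $|\mathbb E_qg-\mathbb E_pg|\le H\sqrt{\mathrm{KL}(q\|p)/2}$. Here $\mathrm{KL}(q\|p)=\mathbb E_q\log(q/p)$, with natural logarithms.

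## 3 MAIN RESULTS

### 3.1 Pessimistic Value Iteration with Options

Choose, independently of the data, $H$ *batches* of $n\ge1$ episodes each. Cells at step $h$ are estimated from batch $h$ only. Let $N(z)$ be the number of episodes in that batch that contain $z$, and let $N^+(z)=\max\{N(z),1\}$.

*Splitting* means taking disjoint batches with $n=\lfloor K/H\rfloor\ge K/(2H)$. This requires $K\ge H$. For $K<H$, bounds (1) and (2) are trivial, because $C_1,C_2,Z,\overline Z\ge1$ and $\mathrm{SubOpt}\le H$.

Given an estimated backup $\widehat{\mathcal B}$ and a penalty $\Gamma\ge0$, PEVIO sets $\widehat V(x_{\rm end})=0$ and computes, backward from step $H$,

$$\widehat Q(x,o)=\max\bigl\{0,\ \widehat{\mathcal B}\widehat V(x,o)-\Gamma(x,o)\bigr\},\qquad \widehat V(x)=\max_o\widehat Q(x,o).$$

It outputs $\widehat\mu(x)\in\arg\max_o\widehat Q(x,o)$. Both estimators below average $u+f(y)$ over outcomes with $y$ at a step $\tau>h$ and $0\le u\le\tau-h$. By backward induction, $\widehat V$ is therefore admissible, and clipping $\widehat Q$ at $H-h+1$ would change nothing.

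**Lemma 1.** *If $|\widehat{\mathcal B}\widehat V-\mathcal B\widehat V|\le\Gamma$ at every $(x,o)$, then*

$$\mathrm{SubOpt}\le2\sum_{x,o}\theta^*(x,o)\Gamma(x,o)\le2\sqrt{Z\overline Z\,\max_{x,o}\theta^*(x,o)\Gamma(x,o)^2}.\tag{3}$$

*Proof.* Hold the data fixed. A fresh episode of any policy $\mu$ consists of runs with outcomes $(u_i,x_{i+1})$, the last of which ends at $x_{\rm end}$. Thus

$$\sum_iu_i-\widehat V(x_1)=\sum_i\bigl(u_i+\widehat V(x_{i+1})-\widehat V(x_i)\bigr).$$

Group the terms by starting position and option, and take expectations:

$$V^\mu-\widehat V(x_1)=\sum_{x,o}\theta^\mu(x,o)\bigl(\mathcal B\widehat V(x,o)-\widehat V(x)\bigr).\tag{4}$$

The hypothesis and $\mathcal B\widehat V\ge0$ give $0\le\mathcal B\widehat V-\widehat Q\le2\Gamma$. For $\mu=\widehat\mu$, we have $\widehat V(x)=\widehat Q(x,\widehat\mu(x))$, so (4) is nonnegative. For $\mu=\mu^*$, we have $\widehat V(x)\ge\widehat Q(x,o)$, so (4) is at most $2\sum\theta^*\Gamma$. Subtracting proves the first inequality. The second follows from $\theta^*\Gamma=\sqrt{\theta^*}\sqrt{\theta^*\Gamma^2}$ and the Cauchy–Schwarz bound $\sum\sqrt{\theta^*}\le\sqrt{Z\overline Z}$. ∎

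**Lemma 2.** *With probability at least $1-\delta/2$, every cell satisfies $d(z)/N^+(z)\le4L/n$.*

*Proof.* The count $N=N(z)$ is binomial with parameters $n$ and $d=d(z)$, so

$$\mathbb Ee^{-N}=\bigl(1-(1-e^{-1})d\bigr)^n\le e^{-nd/2}.$$

By Markov's inequality, $nd/2\le N+L\le2LN^+$ except with probability $e^{-L}$. Take a union bound over the $M$ cells. ∎

### 3.2 Learning from Dataset $\mathcal D_1$

Here $\rho$ is a hierarchical policy, and the data record the starting position, option and total reward of every run. The outcome of each run is therefore observed, and $d=\theta^\rho$. The concentrability $C_1$ is the least constant such that

$$\theta^*(z)\le C_1d(z)\qquad\text{for all cells }z=(x,o).$$

We assume that it is finite, since otherwise there is nothing to prove. Let $\widehat{\mathcal B}f(z)$ be the average of $u+f(y)$ over the $N(z)$ outcomes recorded for $z$ in its batch, or $0$ if there are none. Take

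$$\Gamma(z)=H\sqrt{L/N^+(z)}.$$

**Theorem 1.** *With splitting, with probability at least $1-\delta$,*

$$\mathrm{SubOpt}_{\mathcal D_1}\le6L\sqrt{\frac{C_1H^3Z\overline Z}{K}}.$$

*Proof.* Fix a cell $z$ at step $h$. Condition on the other batches and on which episodes of batch $h$ contain $z$. This fixes $N(z)$. It also fixes $\widehat V$ at all steps after $h$, since those values are computed from batches $h+1,\dots,H$.

The $N(z)$ numbers $u+\widehat V(y)$ are now i.i.d. in $[0,H]$ with mean $\mathcal B\widehat V(z)$. By Hoeffding's inequality, $|\widehat{\mathcal B}\widehat V(z)-\mathcal B\widehat V(z)|\le\Gamma(z)$ except with probability $2e^{-2L}\le e^{-L}$. If $N(z)=0$, the same inequality holds because $\Gamma(z)\ge H$. A union bound gives the hypothesis of Lemma 1 with probability at least $1-\delta/2$.

On the event of Lemma 2,

$$\theta^*(z)\Gamma(z)^2\le H^2L\,\frac{C_1d(z)}{N^+(z)}\le\frac{4H^2L^2C_1}{n}.$$

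Substitute this in (3), and use $n\ge K/(2H)$ and $4\sqrt2<6$. ∎

This is (1). If the penalty is multiplied by a fixed $\kappa\ge1$, the same proof gives the bound multiplied by $\kappa$.

### 3.3 Learning from Dataset $\mathcal D_2$

Here $\rho$ chooses primitive actions, and the data record every state, action and reward. For $z=(m,s,a)$, write $P_z=P_m(\cdot|s,a)$ and $r(z)=r_m(s,a)$.

Let $R_m(x,o)$ be the set of cells at step $m$ that a run of $o$ from $x$ uses with positive probability. This is how we read the set $\mathcal S^m_{h,s,o}$, which [1] leaves undefined; a larger set would only weaken (2). The concentrability $C_2$, again assumed finite, is the least constant such that

$$\theta^*(x,o)\le C_2d(z)\qquad\text{for all }x,o,m\text{ and }z\in R_m(x,o).$$

If $N(z)\ge1$, then $r(z)$ has been observed, and we let $\widehat P_z$ be the empirical distribution of the next state. A *simulated run* is a run with $\widehat P$ in place of $P$. If it meets a cell with $N(z)=0$, it earns nothing further and ends at $x_{\rm end}$. Let $\widehat{\mathcal B}f(x,o)$ be the expectation of $u+f(y)$ over a simulated run.

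Let $\widehat R_m(x,o)$ be the set of cells at step $m$ that the simulated run meets with positive probability. Observed transitions have positive true probability, so $\widehat R_m\subseteq R_m$. With $\max\emptyset=0$, take

$$\Gamma(x,o)=H\sqrt{SL\,W(x,o)},\qquad W(x,o)=\sum_{m=1}^H\ \max_{z\in\widehat R_m(x,o)}\frac1{N^+(z)}.\tag{5}$$

Both $\widehat{\mathcal B}$ and $W$ are computed from the data by dynamic programming. The learner need not know $R_m$.

**Theorem 2.** *For any batches of size $n$, disjoint or not, with probability at least $1-\delta$,*

$$\mathrm{SubOpt}_{\mathcal D_2}\le4L\sqrt{\frac{C_2H^3SZ\overline Z}{n}}.$$

*The bound is at most $6L\sqrt{C_2H^4SZ\overline Z/K}$ with splitting. It equals $4L\sqrt{C_2H^3SZ\overline Z/K}$ when every batch is the whole dataset.*

The proof uses one estimate, which holds for all value functions at once.

**Lemma 3.** *With probability at least $1-\delta/2$, we have $|\widehat{\mathcal B}f-\mathcal Bf|\le\Gamma$ at every $(x,o)$ and for every admissible $f$.*

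*Proof.* **One step.** Fix $z$ and condition on which episodes of its batch contain it. Suppose $N=N(z)\ge1$. The $N$ next states are i.i.d. with law $P_z$.

A sequence with empirical distribution $q$ is exactly $e^{N\mathrm{KL}(q\|P_z)}$ times as likely under i.i.d. sampling from $q$ as from $P_z$. Hence $\Pr(\widehat P_z=q)\,e^{N\mathrm{KL}(q\|P_z)}\le1$ for each of the at most $(N+1)^S$ possible values $q$. Summing over them gives

$$\mathbb E\,e^{N\mathrm{KL}(\widehat P_z\|P_z)}\le(N+1)^S\le e^{SL}.$$

By Markov's inequality and a union bound, with probability at least $1-Me^{-SL}\ge1-\delta/2$,

$$\mathrm{KL}(\widehat P_z\|P_z)\le\frac{2SL}{N(z)}\qquad\text{whenever }N(z)\ge1.\tag{6}$$

**One run.** Assume (6), and fix $x=(h,s)$, an option $o$ and an admissible $f$. If some $\widehat R_m(x,o)$ contains a cell with $N(z)=0$, then $\Gamma(x,o)\ge H$. The claim then holds because both backups lie in $[0,H]$.

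Otherwise, let $p$ and $\widehat p$ be the laws of the path $\omega=(s_h,a_h,\dots,a_{\tau-1},s_\tau)$ of the true and the simulated run, where $\tau$ is the termination step. Write $z_m=(m,s_m,a_m)$. Both $p(\omega)$ and $\widehat p(\omega)$ are products of transition probabilities and of the same factors $\pi^o$, $1-\beta^o$ and $\beta^o$. So for every path with $\widehat p(\omega)>0$,

$$\frac{\widehat p(\omega)}{p(\omega)}=\prod_{m=h}^{\tau-1}\frac{\widehat P_{z_m}(s_{m+1})}{P_{z_m}(s_{m+1})}.$$

The event $\{m<\tau\}$ and the cell $z_m$ are determined before $s_{m+1}$ is drawn. Taking logarithms and expectations therefore gives

$$\mathrm{KL}(\widehat p\|p)=\mathbb E_{\widehat p}\sum_{m=h}^{\tau-1}\mathrm{KL}(\widehat P_{z_m}\|P_{z_m})\le2SL\,W(x,o).$$

The two backups are the expectations, under $\widehat p$ and $p$, of the same function

$$g(\omega)=\sum_{m=h}^{\tau-1}r(z_m)+f(\tau,s_\tau)\in[0,H].$$

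By Pinsker's inequality, they differ by at most $H\sqrt{SL\,W(x,o)}=\Gamma(x,o)$. ∎

*Proof of Theorem 2.* Work on the events of Lemmas 2 and 3. Taking $f=\widehat V$ gives the hypothesis of Lemma 1. By the definition of $C_2$,

$$\frac{\theta^*(x,o)}{N^+(z)}\le\frac{4LC_2}{n}\qquad\text{for all }z\in R_m(x,o).\tag{7}$$

Since $\widehat R_m\subseteq R_m$, we obtain $\theta^*W\le4LHC_2/n$, and hence $\theta^*\Gamma^2\le4L^2H^3SC_2/n$. Substitute this in (3). ∎

With splitting, Theorem 2 implies (2), improves its first term by $\sqrt{SA}$ and removes its second term. The divergence matters here. Adding up one-step $\ell_1$ errors instead would give $H^5S$ under the square root, which does not imply (2).

Because Lemma 3 is uniform in $f$, the same proof covers more conservative penalties, however they depend on the data. Put

$$T(x,o)=\sum_m\sum_{z\in R_m(x,o)}\frac1{N^+(z)}\ \ge\ W(x,o).$$

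**Corollary 3.** *Let $\kappa\ge\sqrt L$ and use splitting. With probability at least $1-\delta$, PEVIO with any penalty $\Gamma'$ such that*

$$\Gamma\le\Gamma'\le\kappa\bigl(H\sqrt{ST}+H^2S^3O\,T\bigr)$$

*satisfies*

$$\mathrm{SubOpt}_{\mathcal D_2}\le2\kappa\left(\sqrt{\frac{8LC_2H^4S^2AZ\overline Z}{K}}+\frac{8LH^5S^5AOC_2}{K}\right).$$

*Proof.* On the events of Lemmas 2 and 3, Lemma 1 gives $\mathrm{SubOpt}\le2\sum\theta^*\Gamma'$. Summing (7) over at most $HSA$ cells gives $\theta^*T\le8LH^2SAC_2/K$. Now use $\sum\sqrt{\theta^*}\le\sqrt{Z\overline Z}$ for the first part of the penalty and $\overline Z\le HS$ for the second. ∎

For polylogarithmic $\kappa$, this is exactly (2).
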